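# Simultaneous off-the-grid learning of $n$ mixtures: the critical separation is $1+1/n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ noisy low-pass signals that are mixtures of the same $s$ features, placed arbitrarily off the grid. With one signal, stable recovery of the locations requires a separation of two sampling intervals. We prove that if the amplitude vectors of the features point in random directions, the critical separation is exactly $1+1/n$ sampling intervals, however large $s$ is compared with $n$. Above this value, an explicit estimator has a mean squared error of the order of the noise variance. Below it, every estimator has an error of order one, even without noise. Between $1+1/n$ and $2$, the certificates of total variation methods typically fail to exist for equispaced features, and the largest location error is the noise level times $\exp(\Theta(\sqrt{\log s}))$. The main tool is an interpolation theorem of Ingham–Beurling type for vector-valued functions constrained along random directions, which holds up to the optimal density.

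**Keywords:** continuous dictionary; interpolating certificates; minimax risk; multi-task learning; off-the-grid methods; phase transition; super-resolution.

## 1. Introduction

Spectra of related materials, or successive snapshots of an antenna array, contain the same features with different amplitudes. Processing them together averages the noise. One also hopes that it resolves features that are too close to be resolved in a single signal.

Butucea, Delmas, Dutfoy and Hardy [5] quantified the first effect for their Group-Nonlinear-Lasso. They pointed out that the separation required by their certificates is the same for every number of signals. We determine the second effect exactly for the low-pass dictionary.

### 1.1. Model and method

Let $T=2m+1$ and $\Theta=\mathbb R/T\mathbb Z$. For $r\ge0$, let $\mathcal P_r$ be the space of real trigonometric polynomials of period $T$ and degree at most $r$. We equip $H_T=\mathcal P_m$ with the scalar product
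$$\langle f,g\rangle=\int_0^Tfg=\sum_{x=1}^Tf(x)g(x).$$
The unit of length is thus the sampling interval. The features are the Dirichlet kernels
$$\phi(\theta)=\frac1T\sum_{|j|\le m}e^{2\pi \mathrm ij(\cdot-\theta)/T},\qquad\theta\in\Theta .$$
They satisfy $\langle f,\phi(\theta)\rangle=f(\theta)$, $\|\phi(\theta)\|=1$ and $\|\phi'(\theta)\|\le\pi$. For this dictionary, the Riemannian metric used in [5] is a multiple of the usual distance on $\Theta$.

We observe
$$Y=F+W\quad\text{in }H_T^n,\qquad F=\sum_{k=1}^sB_k\,\phi(\theta_k).\tag{1}$$
The set $\mathcal Q=\{\theta_1,\dots,\theta_s\}$, its size $s$ and the amplitudes $B_k\in\mathbb R^n$ are unknown, and $W$ is a noise of level $\sigma$. We call $u_k=B_k/|B_k|$ the *direction* of feature $k$.

Set $q=\lfloor m/(n+1)\rfloor$ and $p=m-q$. Define the block Hankel operator $\mathcal H:\mathcal P_p\to\mathcal P_q^n$ by
$$\langle\mathcal Hf,g\rangle=\langle fg,Y\rangle=\sum_{k=1}^sf(\theta_k)\,g(\theta_k)\cdot B_k+\sum_{x=1}^Tf(x)\,g(x)\cdot W(x),\tag{2}$$
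and put
$$\hat\rho(\theta)=\max\big\{f(\theta):\ f\in\mathcal P_p,\ \|f\|^2+\sigma^{-2}\|\mathcal Hf\|^2\le1\big\}.\tag{3}$$

Let $h\in(0,1]$ be a known lower bound on the gaps of $\mathcal Q$. The estimator $\hat{\mathcal Q}$ is built greedily, starting from the whole circle:

1. Minimize $\hat\rho$ over what remains of $\Theta$. Stop if nothing remains or if the minimum exceeds $\sqrt\sigma$.
2. Add a minimizer to $\hat{\mathcal Q}$, remove the open arc of radius $h/2$ around it, and return to step 1.

Finally, $\hat F$ is the least squares fit of $Y$ on the features $\phi(\theta)$, $\theta\in\hat{\mathcal Q}$.

The function $\hat\rho^2$ is a trigonometric polynomial of degree at most $2p$, obtained by inverting $I+\sigma^{-2}\mathcal H^*\mathcal H$. Computing $\hat{\mathcal Q}$ therefore takes one inversion of a matrix of size at most $T$ and the critical points of one polynomial.

### 1.2. Previous work

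For a single signal, total variation minimization recovers sufficiently separated features [6, 8]. Moitra [16] proved that the worst-case threshold for stable recovery is the inverse of the cutoff frequency, which is $2$ in our units; see also [14]. Since all directions may coincide, more signals cannot lower this worst-case threshold.

Random directions are a standard model for several signals. The convex theory in that model still assumes a separation larger than $2$ [23], although simulations show a gain as $n$ grows [8]. Stability bounds for multi-snapshot MUSIC and ESPRIT [10, 13] allow closer features. They need an amplitude matrix of rank $s$, and hence a number of signals of order at least $s$. The local geometry of multi-snapshot least squares is studied in [11].

Without noise, the ratio $n/(n+1)$ is classical. It is the generic identifiability bound of array processing [4, 20], and it also governs the decoding of interleaved Reed–Solomon codes [3]. The operator $\mathcal H$ is the spatial smoothing of [19], and (3) is a regularized form of Capon's spectrum [7]. These constructions are not new, but rank statements say nothing about noise. Non-asymptotic bounds for spatial smoothing [22] involve the smallest eigenvalue of a Hadamard product, whose positivity is studied in [9]. To our knowledge, no subexponential bound on the inverse of this matrix was known near the identifiability limit for fixed $n$ and large $s$.

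In harmonic analysis, the same matrix is the Gram matrix of a family of vector exponentials. The critical bandwidth of such a family lies between the scalar one and $1/n$ times the scalar one, depending on the directions [1].

### 1.3. Contributions

We obtain the following picture for arbitrary $\Delta$-separated locations, uniformly distributed directions and fixed $n$.

| Separation | Minimax squared error per unit length | Noise amplification for the worst of $s$ locations |
|---|---|---|
| $\Delta<1+1/n$ | $\asymp1$, even if $\sigma=0$ | at least $e^{cs}$ |
| $1+1/n<\Delta<2$ | $\asymp\sigma^2$ | $\exp(\Theta(\sqrt{\log s}))$ |
| $\Delta>2$ | $\asymp\sigma^2$ | at most $C\log s$ |

The upper bounds of the middle row hold more generally when the local density of $\mathcal Q$ is below $n/(n+1)$. They allow dependent directions and an arbitrary dynamic range.

They rest on Theorem 4.2, which shows that random directions divide the bandwidth needed for interpolation by exactly $n$, at the cost of a random factor with a log-normal tail. Its proof combines a net with small-ball estimates, a scheme from random matrix theory [15, 18]. What makes the scheme sharp here is an average over thinned subsets of $\mathcal Q$, to each of which Beurling's theorem applies. The lower bound is an entropy argument, in the spirit of the converses for analog compressed sensing [21].

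### 1.4. Comparison with the Group-Nonlinear-Lasso

The certificates of [5] do not reach the new range, even if they are required only for the directions actually present.

**Proposition 1.1.** *Let $0<\Delta<2$, $s\le T/2$ and $\theta_k=k\Delta$. Let the directions be independent and uniform. With probability at least $1-Ce^{-cs}$, where $C,c>0$ depend only on $(n,\Delta)$, there is no $\eta\in H_T^n$ with $|\eta|\le1$ on $\Theta$ and $\eta(\theta_k)=u_k$ for all $k$.*

By convex duality, on this event $\sum_kB_k\delta_{\theta_k}$ does not minimize the total variation among vector measures producing the noiseless data $F$.

### 1.5. Organization of the paper and notation

Section 2 lists the assumptions and Section 3 states the results. Section 4 constructs the certificates. Section 5 proves the upper bound, and Section 6 contains the remaining proofs.

**Notation.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$ and for the distance to $0$ on $\Theta$. The canonical basis of $\mathbb R^n$ is $(e_i)$. The positive constants $C,c,T_0$ may change from line to line. They depend only on the fixed parameters of the statement, never on $T$, $s$, $\sigma$ or $\mathcal Q$. We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum.

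## 2. Assumptions on the model

For $h\in(0,1]$, $D>0$ and $A\ge1$, let $\mathcal S(h,D,A)$ be the class of subsets of $\Theta$ whose periodic lift to $\mathbb R$ has gaps at least $h$ and at most $D|I|+A$ points in each bounded interval $I$. If $1\le\Delta\le T$, every $\Delta$-separated set belongs to $\mathcal S(1,1/\Delta,1)$.

**Assumption 2.1 (Density of the locations).** The set $\mathcal Q$ is deterministic and belongs to $\mathcal S(h,D,A)$.

**Assumption 2.2 (Random directions).** For each $k$, we have $|B_k|\ge1$. Conditionally on $(u_j)_{j\ne k}$, the direction $u_k$ has a density bounded by $\varrho$ with respect to the uniform probability on the unit sphere of $\mathbb R^n$.

This covers arbitrary vectors $\bar B_k$ of norm at least $2$, perturbed independently and uniformly in balls of radius $\varepsilon|\bar B_k|$ with $\varepsilon\le1/2$. In particular, all amplitudes may be positive. For $n=1$ and $\varrho=2$, the condition on the directions always holds.

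**Assumption 2.3 (Admissible noise).** The noise is independent of the amplitudes. For every $f\in H_T^n$, the variable $\langle f,W\rangle$ is centered Gaussian with variance at most $\sigma^2\|f\|^2$.

The noise is called *white* when equality holds.

To compare sets of different sizes we use a standard assignment loss [17]:
$$L(\hat{\mathcal Q},\mathcal Q)=\min\Big\{\sum_{\text{matched pairs}}|\hat\theta-\theta|^2+\#\{\text{unmatched points of either set}\}\Big\}.$$
The minimum is over partial matchings between $\hat{\mathcal Q}$ and $\mathcal Q$.

## 3. Main results

### 3.1. General bound on the location and prediction errors

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 hold with*
$$D<\frac n{n+1}.$$
*There are constants $C,c,T_0$, depending only on $(n,h,D,A,\varrho)$, such that the following holds for $T\ge T_0$ and $\sigma\in(0,1]$.*

*(i) We have $\mathbb E\,L(\hat{\mathcal Q},\mathcal Q)\le C\big(s\sigma^2+Te^{-c/\sigma}\big)$.*

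*(ii) Let $0\le t\le T$ and $\sigma\le e^{-2t}$. On an event $\mathcal A$ of probability at least $1-Cse^{-ct^2}-CTe^{-c/\sigma}$, the set $\hat{\mathcal Q}$ has exactly $s$ points, which can be labelled so that*
$$|\hat\theta_k-\theta_k|\le\frac{\sigma e^t}{|B_k|}\qquad\text{for all }k.$$

*(iii) For the same event, $\mathbb E\big[\|\hat F-F\|^2\,\mathbf 1_{\mathcal A}\big]\le Cs\sigma^2$.*

**Remark 3.2 (Random phases).** A signal with complex amplitudes is a pair of real signals. One signal with independent random phases is therefore stably resolved at any separation above $3/2$. On the unit circle with cutoff frequency $m$, this is asymptotically $3/(4m)$, against the worst-case threshold $1/m$ of [16].

**Remark 3.3 (Other dictionaries).** Suppose the features are translates of a function whose Fourier coefficients of order $|j|\le m$ are, in modulus, at least $g_0$ times those of $\phi(0)$. Truncation and deconvolution lead to model (1), and Assumption 2.3 holds with level $\sigma/g_0$.

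**Remark 3.4 (A continuum of signals).** In the setting of [5], the amplitudes belong to a space $L^2(\nu)$. Integrating the observation against $n$ orthonormal functions of $L^2(\nu)$ gives model (1). If Assumptions 2.2 and 2.3 hold for these projections for all large $n$, Theorem 3.1 applies at every separation $\Delta>1$.

### 3.2. The critical separation

In Sections 3.2 and 3.3 the directions are independent and uniform, the noise is white, and the moduli $|B_k|$ are deterministic numbers in $[1,2]$. Define
$$\mathcal R_T(\Delta,\sigma)=\frac1T\,\inf_{\tilde{\mathcal Q}}\ \sup\ \mathbb E\,L(\tilde{\mathcal Q},\mathcal Q).$$
The infimum is over all estimators. The supremum is over all $\Delta$-separated sets $\mathcal Q$ and all moduli.

**Theorem 3.5.** *Fix $n\ge1$ and $\Delta>0$. There are $C,c,T_0$ such that, for $T\ge T_0$:*

*(i) if $\Delta>1+1/n$, then $c\sigma^2\le\mathcal R_T(\Delta,\sigma)\le C\sigma^2$ for all $\sigma\in(0,1]$;*

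*(ii) if $\Delta<1+1/n$, then $c\le\mathcal R_T(\Delta,\sigma)\le1/\Delta$ for all $\sigma\ge0$.*

### 3.3. Amplification of the noise

The second part of Theorem 3.5 uses sets that fill the circle. The transition also occurs for $s\le T/2$, where noiseless data determine the locations.

Call $M>0$ *achievable* if, along some sequence $\sigma\to0$, there are estimators with the following property. For every $\Delta$-separated set of $s$ points and all moduli, with probability at least $3/4$ they return $s$ points that can be matched to $\mathcal Q$ within distance $M\sigma$. Let $\mathcal M_T(\Delta,s)$ be the infimum of the achievable numbers.

**Theorem 3.6.** *Fix $n\ge1$ and $\Delta>0$. There are $C,c,s_0$ such that, for $s_0\le s\le T/2$:*

*(i) if $\Delta<1+1/n$, then $\mathcal M_T(\Delta,s)\ge e^{cs}$;*

*(ii) if $1+1/n<\Delta<2$, then $e^{c\sqrt{\log s}}\le\mathcal M_T(\Delta,s)\le e^{C\sqrt{\log s}}$;*

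*(iii) if $\Delta>2$, then $\mathcal M_T(\Delta,s)\le C\log s$.*

We do not treat the boundary values of $\Delta$, and we do not track the dependence of the constants on $n$.

## 4. Certificates

We need two kinds of certificates. Scalar polynomials vanishing on $\mathcal Q$ show that $\hat\rho$ is large away from $\mathcal Q$. Vector polynomials that isolate one feature show that $\hat\rho$ is small on $\mathcal Q$. Neither kind has to be bounded by $1$.

### 4.1. Scalar certificates

We use Beurling's interpolation theorem [2, 12], which reads as follows. Let $\Lambda\subset\mathbb R$ have gaps bounded away from zero and satisfy $\lim_{r\to\infty}r^{-1}\sup_y\#(\Lambda\cap[y,y+r])<w$. Then there is $a>0$ such that, for all finitely supported coefficients,
$$\int_{-w/2}^{w/2}\Big|\sum_{y\in\Lambda}b_ye^{2\pi \mathrm iy\xi}\Big|^2d\xi\ \ge\ a\sum_{y\in\Lambda}|b_y|^2.\tag{4}$$

**Lemma 4.1.** *Let $w>D$. There are $C,T_0$, depending on $(h,D,A,w)$, with the following property. For $T\ge T_0$, $\mathcal Q\in\mathcal S(h,D,A)$ and $\theta\in\Theta$, some $f\in\mathcal P_{wT/2}$ satisfies*
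$$f(\theta)=1,\qquad f(\theta_k)=0\ \text{ whenever }|\theta_k-\theta|\ge h/2,\qquad|f(y)|\le\frac C{(1+|y-\theta|)^2}.$$

*Proof.* Fix $w'\in(D,w)$. Consider the subsets of $\mathbb R$ with gaps at least $h/2$ and at most $D|I|+A+1$ points in each interval $I$. For bandwidth $w'$, inequality (4) holds on this whole class with a single constant. Otherwise there would be finite sets in the class whose best constants tend to zero. Placing their translates one after another, with gaps $h+(A+1)/D$ between them, would give a member of the class violating Beurling's theorem.

Lift $\theta$ to $\mathbb R$. Let $\Lambda$ consist of $\theta$ and the points of the lift of $\mathcal Q$ at distance at least $h/2$ from it. By (4) and duality, there is a function $f_0$ with spectrum in $[-w'/2,w'/2]$ and $L^2$ norm at most $C$, which equals $1$ at $\theta$ and vanishes on the rest of $\Lambda$. It is bounded by $C$, and we may replace it by its real part.

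Let $\delta=(w-w')/2$. Multiply $f_0(y)$ by $\big(\sin(\pi\delta(y-\theta))/(\pi\delta(y-\theta))\big)^2$ and sum the translates of the product by $T\mathbb Z$. By Poisson summation, the sum belongs to $\mathcal P_{wT/2}$. It has the required zeros and decay, and its value at $\theta$ is $1+O(T^{-2})$. Dividing by this value finishes the proof. ∎

### 4.2. Construction of the vector certificates

Let
$$\Gamma_k=\min\big\{\|g\|:\ g\in\mathcal P_q^n,\ \ g(\theta_j)\cdot u_j=\mathbf 1_{\{j=k\}}\ \text{for all }j\big\},$$
with $\min\emptyset=\infty$. In this subsection, $q\le m$ is arbitrary. All the $\Gamma_k$ can be finite only if $n(2q+1)\ge s$, so the bandwidth $D/n$ in the next theorem cannot be lowered.

**Theorem 4.2.** *Suppose that Assumptions 2.1 and 2.2 hold, and let $D/n<w<1$. There are $C,c,T_0$, depending on $(n,h,D,A,\varrho,w)$, such that for $T\ge T_0$, $q\ge wT/2$, all $k$ and all $t\ge0$,*
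$$\mathbb P(\Gamma_k>e^t)\le C\exp\big(-c\,t\,(t\wedge T)\big).$$

*Proof.* For $n=1$, Lemma 4.1 gives $\Gamma_k\le C$. Let $n\ge2$, and choose $\alpha\in(1/n,1)$ and $\varepsilon>0$ with $\alpha D+4\varepsilon\le w$.

Put $U_i=r_iu_i$, where the $r_i$ are auxiliary independent variables, uniform on $[1,2]$. Then $1\le|U_i|\le2$. Given the other $U_l$, the vector $U_i$ has a Lebesgue density bounded by $C$. For $\lambda\in\mathbb R^s$, set
$$\|\lambda\|_U=\sup_{g\in\mathcal P_q^n,\ \|g\|\le1}\ \sum_i\lambda_i\,g(\theta_i)\cdot U_i,$$
and define
$$\gamma_j=\inf\big\{\|\lambda\|_U:\ \lambda_j=1,\ |\lambda_i|\le1+|\theta_i-\theta_j|\text{ for all }i\big\}.$$
Steps 1–4 show that, for integers $t\ge t_0$ and for $T\ge T_0$,
$$\mathbb P(\gamma_j<e^{-t})\le\exp\big(-c\,t\,(t\wedge T)\big).\tag{5}$$
By translation we may assume $\theta_j=0$.

**Step 1: localization and rounding.** Let $\omega$ be the $t$-th power of the Dirichlet kernel of degree $\lfloor\varepsilon T/t\rfloor$, normalized by $\omega(0)=1$. Then $\omega\in\mathcal P_{\varepsilon T}$. Since $2\lfloor\varepsilon T/t\rfloor+1\ge\varepsilon T/t$,
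$$|\omega(y)|\le1\wedge\Big(\frac t{2\varepsilon|y|}\Big)^t .$$
Let $\mathcal N=\{i:|\theta_i|\le e^2t/(2\varepsilon)\}$ and $\ell=\#\mathcal N$. For $t\ge4$, the last bound and the gap condition give
$$\ell\le C(t\wedge T),\qquad\|\omega\|\le C\sqrt t,\qquad\sum_{i\notin\mathcal N}(1+|\theta_i|)\,|\omega(\theta_i)|\le Ct^2e^{-2t}.$$

Suppose that $\gamma_j<e^{-t}$, and let $\lambda$ be an admissible vector with $\|\lambda\|_U<e^{-t}$. Define $z\in\mathbb Z^{\mathcal N}$ by $z_i=\lfloor e^t\lambda_i\omega(\theta_i)\rfloor$. In particular $z_j\ge e^t/2$.

Put $q'=(\alpha D+2\varepsilon)T/2$. If $g\in\mathcal P_{q'}^n$, then $\omega g\in\mathcal P_q^n$. Test $e^t\lambda$ against $\omega g$, discard the indices outside $\mathcal N$, and round. These three operations contribute at most $C\sqrt t$, $C$ and $2\ell$ times $\|g\|_\infty$. Hence
$$\Big|\sum_{i\in\mathcal N}z_i\,g(\theta_i)\cdot U_i\Big|\le C_1t\,\|g\|_\infty\qquad\text{for all }g\in\mathcal P_{q'}^n.\tag{6}$$
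For a fixed $z\in\mathbb Z^{\mathcal N}$, let $E_z$ be the event (6).

**Step 2: the vector $z$ has many large coordinates.** Let $V=\{i\in\mathcal N\setminus\{j\}:|z_i|\ge e^{t/2}\}$ and $v=\#V$. We claim that
$$v\ge c_1(t\wedge T).\tag{7}$$
We may assume $v\le\varepsilon T$. Consider
$$f(y)=\prod_{i\in V}\sin^2\frac{\pi\nu_i(y-\theta_i)}T,\qquad\nu_i=\Big\lfloor\frac{\varepsilon T}v\wedge\frac T{2|\theta_i|}\Big\rfloor\ge1,$$
with $f=1$ if $V$ is empty. Then $f\in\mathcal P_{\varepsilon T}\subset\mathcal P_{q'}$, $0\le f\le1$, and $f(\theta_i)=0$ for $i\in V$.

Since $\pi\nu_i|\theta_i|/T\le\pi/2$, we have
$$\sin\frac{\pi\nu_i|\theta_i|}T\ge\frac{2\nu_i|\theta_i|}T\ge\frac{\varepsilon|\theta_i|}v\wedge\frac12 .$$
The $l$-th smallest of the numbers $|\theta_i|$, $i\in V$, is at least $lh/2$. Therefore
$$f(0)\ge\prod_{l=1}^v\Big(\frac{\varepsilon hl}{2v}\Big)^2\ge\Big(\frac{\varepsilon h}{2e}\Big)^{2v}=:e^{-C_2v}.$$
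Applying (6) to $g=fu_j$ yields
$$\tfrac12e^{t-C_2v}\le C_1t+2\ell e^{t/2}.$$
For $t\ge t_0$ this forces $v\ge t/(4C_2)$, which proves (7).

**Step 3: the probability of $E_z$.** Number the locations in cyclic order. For $a\in[0,1)$, let
$$J_a=\big\{i:\lfloor\alpha i+a\rfloor>\lfloor\alpha(i-1)+a\rfloor\big\}.$$
Each index belongs to $J_a$ for a set of values of $a$ of measure $\alpha$. Among any $b$ consecutive indices, at most $\alpha b+1$ belong to $J_a$. An interval $I$ meets at most $|I|/T+2$ periods. So for $T\ge1/\varepsilon$,
$$\{\theta_i:i\in J_a\}\in\mathcal S(h,\alpha D+\varepsilon,A+2).$$
By Lemma 4.1, there are $f_i\in\mathcal P_{q'}$, $i\in J_a$, with $\|f_i\|_\infty\le C$ and $f_i(\theta_l)=\mathbf 1_{\{l=i\}}$ for $l\in J_a$.

Fix $z$. Apply (6) to $f_i$ times an arbitrary unit vector. On $E_z$ we obtain, for each $i\in J_a\cap\mathcal N$,
$$\Big|z_iU_i+\sum_{l\in\mathcal N\setminus J_a}z_lf_i(\theta_l)U_l\Big|\le Ct.$$
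Given $(U_l)_{l\ne i}$, the $i$-th inequality has probability at most $\big(C_3t/(1+|z_i|)\big)^n$, where $C_3\ge1$. The other inequalities do not involve $U_i$. Conditioning successively gives
$$\mathbb P(E_z)\le\prod_{i\in J_a\cap\mathcal N}\Big(\frac{C_3t}{1+|z_i|}\Big)^n .$$
This holds for every $a$, so we may take the geometric mean over $a\in[0,1)$:
$$\mathbb P(E_z)\le\prod_{i\in\mathcal N}\Big(\frac{C_3t}{1+|z_i|}\Big)^{n\alpha}.\tag{8}$$

**Step 4: union bound.** Write $n\alpha=1+2\beta$. Since $\beta>0$, the right-hand side of (8) is summable over $z$. This is where the condition $w>D/n$ is used. Summing over the vectors that satisfy (7), we get
$$\mathbb P(\gamma_j<e^{-t})\le(C_3t)^{n\ell}\,e^{-\beta c_1t(t\wedge T)/2}\Big(\sum_{b\in\mathbb Z}(1+|b|)^{-1-\beta}\Big)^\ell\le\exp\Big((t\wedge T)\big(C\log t-\tfrac12\beta c_1t\big)\Big).$$
This proves (5) if $t_0$ is large enough.

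**Step 5: conclusion.** By finite-dimensional duality, $\Gamma_k$ is $r_k$ times the best constant $K$ in the inequality $|\lambda_k|\le K\|\lambda\|_U$.

Write $d_{ij}=|\theta_i-\theta_j|$. Given $\lambda\ne0$, let $j$ maximize $|\lambda_j|/(1+d_{jk})$. Then
$$\Big|\frac{\lambda_i}{\lambda_j}\Big|\le\frac{1+d_{ik}}{1+d_{jk}}\le1+d_{ij}\qquad\text{for all }i.$$
It follows that $\|\lambda\|_U\ge\gamma_j|\lambda_j|\ge\gamma_j(1+d_{jk})|\lambda_k|$. Hence
$$\Gamma_k\le\max_j\frac2{\gamma_j(1+d_{jk})}.$$
Apply (5) with $t+\lfloor\log(1+d_{jk})\rfloor$ in place of $t$. For integers $t\ge t_0$,
$$\mathbb P(\Gamma_k>2e^t)\le e^{-ct(t\wedge T)}\sum_je^{-c(t\wedge T)\lfloor\log(1+d_{jk})\rfloor}.$$
Enlarge $t_0$ and $T_0$ so that $c(t_0\wedge T_0)\ge2$. The last sum is then at most $C\sum_j(1+d_{jk})^{-2}\le C$. The remaining values of $t$ are covered by adjusting the constants. ∎

## 5. Proof of Theorem 3.1

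As $T\to\infty$, we have $2q/T\to1/(n+1)>D/n$ and $2(p-1)/T\to n/(n+1)>D$. So for $T\ge T_0$, Theorem 4.2 applies to $\mathcal P_q^n$ and Lemma 4.1 applies to $\mathcal P_{p-1}$.

Let $g_k$ attain $\Gamma_k$, which is almost surely finite. Define the local noise levels
$$Z_k=1+\frac1{\sigma\Gamma_k}\Big(\sum_{x=1}^T|g_k(x)|^2|W(x)|^2\Big)^{1/2},\qquad Z(\theta)=1+\frac1\sigma\Big(\sum_{x=1}^T\frac{|W(x)|^2}{(1+|x-\theta|)^2}\Big)^{1/2}.$$
Each coordinate of $W(x)$ is centered Gaussian with variance at most $\sigma^2$. By Jensen's inequality, applied conditionally on the amplitudes,
$$\mathbb Ee^{cZ_k^2}\le C,\qquad\mathbb Ee^{cZ(\theta)^2}\le C.\tag{9}$$
Also, $Z(\theta')\le2Z(\theta)$ whenever $|\theta-\theta'|\le1$.

**The function $\hat\rho$ is small on $\mathcal Q$.** Let $f$ be admissible in (3). Taking $g=g_k$ in (2) and using the Cauchy–Schwarz inequality gives
$$|B_k|f(\theta_k)=\langle\mathcal Hf,g_k\rangle-\sum_xf(x)\,g_k(x)\cdot W(x)\le\sigma\Gamma_kZ_k.$$
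Thus
$$\hat\rho(\theta_k)\le\sigma\Gamma_kZ_k/|B_k|.\tag{10}$$

**The function $\hat\rho$ is large away from $\mathcal Q$.** Given $\theta$, take $f\in\mathcal P_{p-1}$ from Lemma 4.1. At most one location $\theta_k$ is at distance less than $h/2$ from $\theta$. If there is one, multiply $f(y)$ by $\pm\frac T{2\pi}\sin(2\pi(y-\theta_k)/T)$. In both cases we obtain $f\in\mathcal P_p$ vanishing on $\mathcal Q$, with
$$f(\theta)\ge c\,\big(\operatorname{dist}(\theta,\mathcal Q)\wedge1\big),\qquad|f(y)|\le\frac C{1+|y-\theta|}.$$
By (2), $\|\mathcal Hf\|^2\le\sum_xf(x)^2|W(x)|^2$. So $f/(CZ(\theta))$ is admissible in (3), and for some $C_0\ge1$,
$$\operatorname{dist}(\theta,\mathcal Q)\wedge1\le C_0\,Z(\theta)\,\hat\rho(\theta)\qquad\text{for all }\theta\in\Theta.\tag{11}$$

**Detected features.** Put $X_k=2C_0Z(\theta_k)Z_k\Gamma_k$. By Theorem 4.2 and (9),
$$\mathbb P(X_k>e^t)\le Ce^{-ct(t\wedge T)}\quad(t\ge0).\tag{12}$$
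In particular, $\mathbb EX_k^4\le C$ if $T_0$ is large enough.

Call $k$ *good* if $X_k\le h/(8\sqrt\sigma)$. For such $k$, (10) gives $\hat\rho(\theta_k)\le\sqrt\sigma$, so the procedure does not stop before $\theta_k$ has been removed. Let $\hat\theta_k$ be the first selected point at distance less than $h/2$ from $\theta_k$. When it was selected, $\theta_k$ was still available, so $\hat\rho(\hat\theta_k)\le\hat\rho(\theta_k)$. Moreover, $\theta_k$ is the point of $\mathcal Q$ nearest to $\hat\theta_k$. By (10) and (11),
$$|\hat\theta_k-\theta_k|\le\sigma X_k/|B_k|\le h/8.\tag{13}$$
Distinct good indices give distinct selected points.

**Other selected points.** Selected points are $h/2$-separated. Let $\hat\theta$ be one that is not of the form $\hat\theta_k$ with $k$ good. There are two cases.

- If $|\hat\theta-\theta_k|<h/4$ for some $k$, then $k$ is not good, by (13). Each such $k$ accounts for at most one selected point.
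- Otherwise, (11) gives $Z(\hat\theta)\ge h/(4C_0\sqrt\sigma)$. The nearest integer $x$ then satisfies $Z(x)\ge h/(8C_0\sqrt\sigma)$, and we call such an integer *noisy*. Each noisy integer accounts for at most $2/h+1$ selected points.

Consequently,
$$L(\hat{\mathcal Q},\mathcal Q)\le\sigma^2\sum_kX_k^2+2\,\#\{k\text{ not good}\}+C\,\#\{x\text{ noisy}\}.$$
By Markov's inequality for $X_k^4$, an index fails to be good with probability at most $C\sigma^2$. By (9), an integer is noisy with probability at most $Ce^{-c/\sigma}$. This proves (i).

Let $\mathcal A$ be the event that no integer is noisy and $X_k\le he^t/8$ for all $k$. Since $e^t\le\sigma^{-1/2}$, all indices are good on $\mathcal A$. Part (ii) follows from (9), (12) and (13).

**Prediction error.** Let $I_k$ be the arc of radius $h/4$ around $\theta_k$. These arcs are disjoint, and every smooth function $f$ satisfies
$$\sup_{I_k}|f|^2\le C\int_{I_k}\big(|f|^2+|f'|^2\big).\tag{14}$$
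Let $P$ be the orthogonal projection defining $\hat F=PY$. On $\mathcal A$, for $f\in H_T^n$, inequalities (13), (14) and Bernstein's inequality give
$$\Big\langle\sum_kB_k\big(\phi(\theta_k)-\phi(\hat\theta_k)\big),f\Big\rangle\le\sigma\sum_kX_k\sup_{I_k}|f'|\le C\sigma\Big(\sum_kX_k^2\Big)^{1/2}\|f\|.$$
Hence $\|F-PF\|^2\le C\sigma^2\sum_kX_k^2$.

On $\mathcal A$ we also have $\hat{\mathcal Q}\in\mathcal S(h/2,D,A+1)$. Lemma 4.1 provides $f_k\in H_T$ with $f_k(\hat\theta_j)=\mathbf 1_{\{j=k\}}$, $\int|f_k|\le C$ and $\sum_k|f_k|\le C$. Since $PW$ has minimal norm among the functions that agree with $W$ on $\hat{\mathcal Q}$,
$$\|PW\|^2\le\Big\|\sum_kW(\hat\theta_k)f_k\Big\|^2\le C\sum_k\sup_{I_k}|W|^2.$$
By (14) and Assumption 2.3, the right-hand side has expectation at most $Cs\sigma^2$. This proves (iii). ∎

## 6. Proofs of the remaining results

### 6.1. Proof of Theorem 3.5

The upper bound in (i) follows from Theorem 3.1, since $s\le T$ and $e^{-c/\sigma}\le C\sigma^2$. The upper bound in (ii) is attained by the empty set.

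**Reduction to coordinatewise estimation.** Both lower bounds use priors under which
$$|\theta_k-kd|\le\delta\quad(1\le k\le s),\qquad d=T/s\le C,\qquad d-2\delta\ge\Delta\vee1.$$
Such sets are $\Delta$-separated. Partition $\Theta$ into the cells $(kd-d/2,kd+d/2]$. Given an estimator $\tilde{\mathcal Q}$, let $\psi_k$ be its point in cell $k$ if there is exactly one, and let $\psi_k=kd$ otherwise.

Consider an optimal matching. If cell $k$ contains exactly one estimated point and this point is matched to $\theta_k$, the pair costs $|\psi_k-\theta_k|^2$. Otherwise the cell contains a point that is unmatched or is matched outside the cell. This costs at least $1/4$, because true locations are at distance at least $1/2$ from the cell boundaries. Each pair involves at most two cells, and $|\psi_k-\theta_k|\le d$. Therefore
$$\sum_k|\psi_k-\theta_k|^2\le C\,L(\tilde{\mathcal Q},\mathcal Q).\tag{15}$$

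**Lower bound in (i).** Take $s=\lfloor T/(\Delta+1)\rfloor$, $|B_k|=1$ and $\theta_k=kd\pm\sigma/2$ with independent uniform signs. Given the amplitudes and the other locations, the two possible means of $Y$ are at distance at most $\pi\sigma$. Any test between them errs with probability at least $c$, so $\mathbb E|\psi_k-\theta_k|^2\ge c\sigma^2$. We conclude by (15).

**Lower bound in (ii).** Choose $\Delta'\in(\Delta\vee1,1+1/n)$, and set $\delta=(\Delta'-(\Delta\vee1))/2$. Let $s$ be the largest even integer not exceeding $T/\Delta'$. Draw $\theta_k$ uniformly in $[kd-\delta,kd+\delta]$ and $|B_k|$ uniformly in $[1,2]$, all independently of each other and of the directions. Write $\vartheta=(\theta_k)_k$.

Put $N=T-s$. For large $T$ we have $s-nN\ge cT$. The sets
$$J_i=\big\{\lfloor as/N\rfloor+i:\ 0\le a<N\big\},\qquad1\le i\le n,$$
are disjoint subsets of $\{1,\dots,s\}$ of size $N$. Let $J$ be the complement of their union, so that $\#J=s-nN\ge cT$. The map
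$$G(\vartheta,B)=(\vartheta_J,F)$$
acts between spaces of the same dimension $(n+1)s$. We show that it loses at most $CT$ units of differential entropy.

*Step 1: $G$ is injective on an open set of full measure.* The space $\mathcal P_{m-s/2}^n$ has dimension $nN$. Let $\mathcal O$ be the set of parameters for which the $nN$ linear forms $g\mapsto g(\theta_k)\cdot B_k$, $k\notin J$, are independent on this space. For fixed $\vartheta$, their determinant is a polynomial in $B$. It is nonzero when $B_k=e_i$ for all $k\in J_i$ and all $i$, by Vandermonde's formula. So $\mathcal O$ is open and has full measure.

Suppose that $G(\vartheta,B)=G(\vartheta',B')$ with $(\vartheta,B)\in\mathcal O$. The function $Q(y)=\prod_k\sin(\pi(y-\theta'_k)/T)$ belongs to $\mathcal P_{s/2}$. For all $g\in\mathcal P^n_{m-s/2}$,
$$0=\langle Qg,F\rangle=\sum_{k\notin J}Q(\theta_k)\,g(\theta_k)\cdot B_k .$$
Hence $Q$ vanishes at every $\theta_k$, so $\vartheta=\vartheta'$. Then $B=B'$, because $s\le T$ distinct features are linearly independent.

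*Step 2: the Jacobian satisfies $\mathbb E\log|\det\mathrm dG|\ge-CT$.* Up to sign, $\det\mathrm dG$ is the determinant in $H_T^n$ of the vectors $e_i\phi(\theta_k)$ for all $i,k$, together with $B_k\phi'(\theta_k)$ for $k\notin J$. It is linear in each $B_k$ with $k\notin J$.

By rotation invariance, every linear form $\lambda$ satisfies $\mathbb E\log|\lambda(B_k)|\ge\log|\lambda(e_i)|-C$. Replace the vectors $B_k$, $k\in J_i$, by $e_i$, one at a time. The matrix becomes block diagonal, and we obtain
$$\mathbb E\big[\log|\det\mathrm dG|\ \big|\ \vartheta\big]\ge\sum_{i=1}^n\log V_i-CT,$$
where
$$V_i=\big|\det\big(\phi(\theta_k),\,k\le s;\ \phi'(\theta_k),\,k\in J_i\big)\big|.$$

Fix $i$. List the $\theta_k$ in increasing order, repeating those with $k\in J_i$, to get $y_1\le\dots\le y_T$. Extend the list by $y_{a+T}=y_a+T$. The rank of $\theta_k$ in this list is $k+kN/s+O(1)=kd+O(1)$. Hence $|y_a-a|\le K$ for a constant $K\ge1$.

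Let $\chi(y)=2\sin(\pi y/T)$ for $0<y<T$, and $\chi(0)=\chi(T)=2\pi/T$. The confluent Vandermonde formula gives
$$V_i=T^{-T/2}\prod_{1\le a<b\le T}\chi(y_b-y_a).$$
The same expression equals $1$ when $y_a=a$, since $\phi(1),\dots,\phi(T)$ are orthonormal. Therefore
$$2\log V_i=\sum_{l=1}^{T-1}\sum_{a=1}^T\big[\log\chi(y_{a+l}-y_a)-\log\chi(l)\big].$$

Put $\bar l=l\wedge(T-l)$. If $\bar l\le4K$, each bracket is at least $-C$, because distinct locations are $1$-separated. If $\bar l>4K$, expand $\log\chi$ around $l$. The first-order terms cancel, because $\sum_a(y_{a+l}-y_a-l)=0$. The second derivative is at least $-C/\bar l^2$ on $[l-2K,l+2K]$. So the inner sum is at least $-CT/\bar l^2$. Summing over $l$ gives $\log V_i\ge-CT$.

*Step 3: entropy.* Write $\operatorname{Ent}$ for differential entropy. By Steps 1 and 2 and the change of variables formula,
$$\operatorname{Ent}(\vartheta_J,F)=\operatorname{Ent}(\vartheta,B)+\mathbb E\log|\det\mathrm dG|\ge-CT.$$

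The noise is independent of $(\vartheta,B)$. Conditioning on it, and on any randomization of the estimator, we may regard $\psi_J$ as a function of $F$. The map $(\vartheta_J,F)\mapsto(\vartheta_J-\psi_J(F),F)$ preserves Lebesgue measure, hence entropy. Also $\mathbb E\|F\|^2\le4s\le4T$, since the amplitudes are independent and centered. Gaussian laws maximize entropy at a given second moment, so
$$-CT\le\frac{\#J}2\log\Big(2\pi e\,\frac{\mathbb E|\vartheta_J-\psi_J|^2}{\#J}\Big)+\frac{nT}2\log\frac{8\pi e}n .$$
As $\#J\ge cT$, this gives $\mathbb E|\vartheta_J-\psi_J|^2\ge cT$. We conclude by (15). ∎

### 6.2. Proof of Theorem 3.6

The upper bound in (ii) is Theorem 3.1(ii) with $t=C\sqrt{\log s}$.

For (iii), run the estimator with $q=\lfloor m/2\rfloor$. Since $D=1/\Delta<1/2$, Lemma 4.1 applies to both $\mathcal P_{p-1}$ and $\mathcal P_q$, and gives $\Gamma_k\le C$. In Section 5 we then have $\mathbb P(X_k>a)\le Ce^{-ca}$ by (9). A union bound and (13) prove (iii).

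The lower bounds rely on a local dimension count.

**Lemma 6.1.** *Let $r\ge1$ be an integer and $1<d_0\le d<1+1/r$. Let $\theta_1,\dots,\theta_\ell$ be $d_0$-separated on $\Theta$ and lie in an arc of length $d\ell$. Let $b_k\in\mathbb R^r$ with $|b_k|\le2$. If $\ell\ge\ell_0$, there are $a_k\in\mathbb R^r$ and $\tau_k\in\mathbb R$ such that*
$$\max_k|\tau_k|=1,\qquad\Big\|\sum_{k=1}^\ell a_k\phi(\theta_k)+\tau_kb_k\phi'(\theta_k)\Big\|\le e^{-c\ell}.$$
*The constants $\ell_0$ and $c$ depend only on $(r,d_0,d)$.*

*Proof.* Lift the points to $[0,R]$, where $R=d\ell$. Choose $\varepsilon>0$ with $(1+\varepsilon)^2d<1+1/r$, and let $R'=(1+\varepsilon)R$. Let $\mathcal T$ be the space of $\mathbb R^r$-valued trigonometric polynomials of period $R'$ with frequencies of modulus at most $(1+\varepsilon)/2$. For large $\ell$,
$$\dim\mathcal T\le r\big((1+\varepsilon)R'+1\big)<(r+1)\ell.$$
So there are coefficients with $\max_k(|a_k|\vee|\tau_k|)=1$ such that
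$$\mu(f)=\sum_ka_k\cdot f(\theta_k)+\tau_k\,b_k\cdot f'(\theta_k)$$
vanishes on $\mathcal T$.

Let $j=\lfloor\varepsilon^2R/8\rfloor$, and let $K$ be the probability density proportional to $\big(\sin(\pi\varepsilon y/(2j))/y\big)^{2j}$. Its spectrum lies in $[-\varepsilon/2,\varepsilon/2]$. Its mass outside $[-\varepsilon R/4,\varepsilon R/4]$ is at most $C\sqrt j\,\pi^{-2j}\le e^{-c\ell}$. Put
$$\zeta=K*\mathbf 1_{[-\varepsilon R/2,\,R+\varepsilon R/2]}.$$
The translates of $\zeta$ by $R'\mathbb Z$ are nonnegative and sum to $1$.

Take $f\in H_T^r$ with $\|f\|\le1$, so that $|f|\le1$, and view it as a function on $\mathbb R$. The $R'$-periodization $\tilde f$ of $\zeta f$ belongs to $\mathcal T$ and is bounded by $1$. On $[-1,R+1]$,
$$|f-\tilde f|\le2(1-\zeta)\le2e^{-c\ell}.$$
Both functions have bounded second derivatives, by Bernstein's inequality. Taylor's formula then gives $|f'-\tilde f'|\le Ce^{-c\ell/2}$ on $[0,R]$. Hence $|\mu(f)|=|\mu(f-\tilde f)|\le e^{-c\ell}$, with a smaller $c$.

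Finally, $1/d_0<1$, so Lemma 4.1 gives $f_k\in H_T$ with $\|f_k\|\le C$ and $f_k(\theta_l)=\mathbf 1_{\{l=k\}}$. Testing $\mu$ on $f_k$ times unit vectors shows that $|a_k|\le Ce^{-c\ell}+C\ell\max_l|\tau_l|$. Thus $\max_l|\tau_l|\ge1/(C\ell)$, and rescaling proves the lemma. ∎

Take $r=n$ in case (i) and $r=1$ in case (ii). Choose $d$ and $\delta>0$ with
$$\Delta\vee1<d-2\delta<d<1+1/r.$$
Draw $\theta_k$ uniformly in $[kd-\delta,kd+\delta]$ and $|B_k|$ uniformly in $[1,2]$, independently. Since $sd\le T$, the locations are $(d-2\delta)$-separated. The parameter $x=(\vartheta,B)$ has a Lebesgue density $\varpi$ with bounded support.

We claim that, on a set $E$ of probability at least $0.9$, there is a vector $v=(\tau,a)$ with
$$\max_k|\tau_k|>\tfrac12,\qquad\|\mathrm dF(x)\,v\|<\epsilon_s,\tag{16}$$
where $\epsilon_s=e^{-cs}$ in case (i) and $\epsilon_s=e^{-c\sqrt{\log s}}$ in case (ii).

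In case (i), this is Lemma 6.1 with $\ell=s$. In case (ii), split the indices into blocks of length $\ell=\lfloor\sqrt{(\log s)/(2n)}\rfloor$. All directions in a given block are within $e^{-\ell}$ of $e_1$ with probability at least
$$\big(ce^{-(n-1)\ell}\big)^\ell\ge e^{-n\ell^2}\ge s^{-1/2}.$$
For large $s$, some block has this property with probability at least $0.9$. Apply Lemma 6.1 to that block with $b_k=|B_k|$, and use the amplitude increments $a_ke_1$. Then $\|\mathrm dF(x)v\|\le e^{-c\ell}+2\pi\ell e^{-\ell}$, which proves the claim.

Conditions (16) are open, so $v$ can be chosen rational. Partition $E$ into countably many Borel sets $E_v$ on each of which one vector $v$ works.

Suppose that some $M\le1/(40\epsilon_s)$ is achievable. Let $\mathrm{err}_\sigma(x)$ be the failure probability of the corresponding estimator, given $x$. Fix $v$ and put $x'=x+4M\sigma v$. For small $\sigma$, the following two facts hold whenever $x,x'\in E_v$.

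- No output succeeds for both $x$ and $x'$. Indeed, one location moves by more than $2M\sigma$, while all locations move by $O(\sigma)$.
- We have $\|F(x')-F(x)\|\le\sigma/10+O(\sigma^2)$. The two laws of $Y$ are therefore within $0.1$ in total variation.

Thus $\mathrm{err}_\sigma(x)+\mathrm{err}_\sigma(x')\ge0.9$. With $\varpi_v=\varpi\mathbf 1_{E_v}$, it follows that
$$2\int\mathrm{err}_\sigma\,\varpi_v\ \ge\ 0.9\int\varpi_v(x)\wedge\varpi_v(x+4M\sigma v)\,dx.$$
Translations are continuous in $L^1$, so the right-hand side tends to $0.9\,\mathbb P(E_v)$. Summing over $v$ and using Fatou's lemma, the average failure probability has a lower limit of at least $0.81/2>1/4$. This is a contradiction. Hence $\mathcal M_T(\Delta,s)\ge1/(40\epsilon_s)$. ∎

### 6.3. Proof of Proposition 1.1

Let $\mathcal B$ be the class of entire functions that are real on $\mathbb R$ and satisfy $|f(z)|\le e^{\pi|\operatorname{Im}z|}$. It contains every element of $H_T$ bounded by $1$ on $\Theta$. We first show that, for some $\ell=\ell(\Delta)$, no $f\in\mathcal B$ satisfies
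$$f(0)\le0,\qquad f(k\Delta)\ge1-1/\ell\quad\text{for }0<|k|\le\ell.\tag{17}$$

Otherwise, Montel's theorem gives $f\in\mathcal B$ with $f(0)\le0$ and $f=1$ on $\Delta\mathbb Z\setminus\{0\}$. Since $1-f\ge0$ on $\mathbb R$, these points are double zeros of $1-f$. Jensen's formula on the disc of radius $R$ then yields
$$4R/\Delta-O(\log R)\le2R+\log2.$$
This is impossible for large $R$, because $\Delta<2$.

Now split the indices into blocks of length $2\ell+1$. Independently, and with a probability bounded below in terms of $(n,\ell)$, each block has $u_k\cdot e_1\le0$ at its center and $u_k\cdot e_1\ge1-1/\ell$ elsewhere. Such a block therefore exists with probability at least $1-Ce^{-cs}$. If a certificate $\eta$ existed on this event, a translate of $\eta\cdot e_1$ would satisfy (17). ∎

## References

[1] Barhoumi, A., Komornik, V. and Mehrenberger, M. (2010). A vectorial Ingham–Beurling type theorem. *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.* **53**.

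[2] Beurling, A. (1989). *The Collected Works of Arne Beurling, Vol. 2: Harmonic Analysis*. Birkhäuser.

[3] Bleichenbacher, D., Kiayias, A. and Yung, M. (2003). Decoding of interleaved Reed Solomon codes over noisy data. In *Proc. ICALP*.

[4] Bresler, Y. and Macovski, A. (1986). On the number of signals resolvable by a uniform linear array. *IEEE Trans. Acoust. Speech Signal Process.* **34**.

[5] Butucea, C., Delmas, J.-F., Dutfoy, A. and Hardy, C. (2022). Simultaneous off-the-grid learning of mixtures issued from a continuous dictionary. arXiv:2210.16311.

[6] Candès, E. J. and Fernandez-Granda, C. (2014). Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* **67**.

[7] Capon, J. (1969). High-resolution frequency-wavenumber spectrum analysis. *Proc. IEEE* **57**.

[8] Fernandez-Granda, C. (2016). Super-resolution of point sources via convex programming. *Inf. Inference* **5**.

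[9] Horn, R. A., Luo, S., Xu, H. and Yang, Z. (2026). Positivity of a Hadamard product. arXiv:2604.19602.

[10] Huang, W. and Liu, P. (2026). Stability analysis of single- and multi-snapshot ESPRIT. arXiv:2611.13633.

[11] Kalra, M., Ferreira Da Costa, M. and Lee, K. (2026). Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection. arXiv:2607.09593.

[12] Komornik, V. and Loreti, P. (2005). *Fourier Series in Control Theory*. Springer.

[13] Li, W., Zhu, Z., Gao, W. and Liao, W. (2022). Stability and super-resolution of MUSIC and ESPRIT for multi-snapshot spectral estimation. *IEEE Trans. Signal Process.* **70**.

[14] Liao, W. and Fannjiang, A. (2016). MUSIC for single-snapshot spectral estimation: stability and super-resolution. *Appl. Comput. Harmon. Anal.* **40**.

[15] Litvak, A. E., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* **195**.

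[16] Moitra, A. (2015). Super-resolution, extremal functions and the condition number of Vandermonde matrices. In *Proc. STOC*. arXiv:1408.1681.

[17] Rahmathullah, A. S., García-Fernández, Á. F. and Svensson, L. (2017). Generalized optimal sub-pattern assignment metric. In *Proc. 20th International Conference on Information Fusion*.

[18] Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* **62**.

[19] Shan, T.-J., Wax, M. and Kailath, T. (1985). On spatial smoothing for direction-of-arrival estimation of coherent signals. *IEEE Trans. Acoust. Speech Signal Process.* **33**.

[20] Wax, M. and Ziskind, I. (1989). On unique localization of multiple sources by passive sensor arrays. *IEEE Trans. Acoust. Speech Signal Process.* **37**.

[21] Wu, Y. and Verdú, S. (2012). Optimal phase transitions in compressed sensing. *IEEE Trans. Inform. Theory* **58**.

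[22] Yang, Z. (2023). Nonasymptotic performance analysis of ESPRIT and spatial-smoothing ESPRIT. *IEEE Trans. Inform. Theory* **69**.

[23] Yang, Z. and Xie, L. (2016). Exact joint sparse frequency recovery via optimization methods. *IEEE Trans. Signal Process.* **64**.
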